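# Active Anomaly Detection with Switching Cost and an Unknown Number of Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the search for one anomalous process in a list of independent processes whose length is unknown. One process is probed at a time. An observation costs $c$, a switching costs $s$, and an error costs $1$. The normal and abnormal distributions $f$ and $g$ are known, and their log-likelihood ratio has finite second moments. We give a deterministic policy that uses neither the number of processes nor the prior. Its Bayesian risk is at most $c\,[\log(1/c)/D(g\|f)+K(G+1)+O(1+\log G)]$, where $G$ is the expected position of the anomaly and $K=K(f,g,s/c)$ is given by an explicit one-dimensional minimization. A lower bound for all policies shows that $K$ cannot be reduced: on a family of truncated inverse-square priors, the guarantee is asymptotically equal to the optimal risk, even if the prior is known. When the end of the list is not signalled and every error probability must be at most $\alpha$, the optimal asymptotic cost per position, in units of $c$, is exactly $(1-\alpha)K$. For symmetric distributions and $s=0$, $K=1/(1-\int\sqrt{fg})$.

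**Index Terms**—Active hypothesis testing, anomaly detection, switching cost, unbounded search, guessing.

## I. Introduction

Consider a decision maker who must find the one anomalous process in an ordered list without knowing how long the list is. Probing a process returns a noisy observation, and moving to another process has a price. Noise may cause the anomaly to be overlooked. The decision maker must therefore keep returning to old processes while opening new ones, and there is no natural moment at which to start a second pass. We ask for the least cost of such a search as a function of the position of the anomaly.

The problem belongs to Chernoff's sequential design of experiments [2]. For a fixed number $M$ of processes and free switching, Cohen and Zhao [3] gave an asymptotically optimal deterministic policy. Switching costs were brought into active testing by Vaidhiyan and Sundaresan [4]. Qin et al. [1] proposed the Deterministic Bounded Switching (DBS) policy, and Lambez and Cohen [5] treated several simultaneous probes when $s=O(c)$. These results fix $M$ and let $c\to0$.

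Two questions arise from [1]. First, its Proposition 1 states a lower bound with switching term $s(G-1)$, where $G$ is the expected rank of the anomaly under the prior. The corresponding term in its upper bound is an unspecified multiple of $s$ that depends on $M$. Is there an upper bound in terms of $G$ alone, and what is its best coefficient? Second, the conclusion of [1] leaves open the case of an unknown number of processes.

We show that one constant $K$ answers both questions in the model of Sec. II.

- A simple policy has a guarantee with coefficient $K$, for every prior and all $c$ and $s$ (Theorem 1).
- Every policy obeys a nonasymptotic lower bound involving the same $K$, with absolute constants (Theorem 2).
- The bounds match on long truncated inverse-square priors when $(c+s)M$ is bounded (Theorem 3).
- If nothing signals the end of the list, the optimal asymptotic cost per position at error level $\alpha$ is $(1-\alpha)K$ (Theorem 4).

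Infinitely many processes also appear in Lai et al. [6] and, with switching cost, in Ubl et al. [7]. There each process is anomalous independently, so an abandoned process need not be revisited. The device of leaving a process only after its statistic has dropped by a set amount appears in [7] and in scanning rules such as [8].

The work closest in spirit is that of Fraigniaud, Korman and Rodeh [9]. They showed that $k$ uncoordinated searchers of an infinite list of noiseless boxes have optimal speed-up $(k+1)^2/(4k)$. Inverse-square weights already occur in their lower bound. Theorem 2 is a counterpart, with noise and switching cost, of Arıkan's guessing inequality $G\ge(\sum_j\sqrt{\pi_j})^2/(1+\log M)$ [10]. Its proof borrows the use of Wiener–Hopf factorization from optimal stopping [12], and it contains an inequality modelled on those of $(s,S)$ inventory theory [11]. To our knowledge, the constant $K$ and its optimality are new, even for $s=0$.

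Sec. II gives the model and Sec. III the policy. Sec. IV states the theorems and makes comparisons, Sec. V evaluates $K$ in an example, and Sec. VI concludes. Full proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

The processes are indexed by $j=1,2,\dots$. Under hypothesis $H_m$, observations of process $m$ have density $g$ and all others have density $f$. Observations are independent. We write $P_m$ and $E_m$ for probability and expectation under $H_m$. The auxiliary measure $P_0$ makes every process normal.

An instance with $M$ processes is described by a prior $\pi$ supported on $\{1,\dots,M\}$. An index beyond $M$ is an idle channel that returns samples from $f$, so the end of the list is not signalled. Theorems 1–3 also hold, with the same proofs, if $M$ is known and only the indices $1,\dots,M$ can be probed.

A policy $\Gamma=(\tau,\delta,\phi)$ probes process $\phi(n)$ at time $n$, stops after $\tau$ observations and declares $\delta$. It may be randomized. Let $\tau_s$ be its number of switchings and $\tau^{(j)}$ its number of observations of process $j$.

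### B. Objective

Let $0<c<1$ and $s\ge0$, and put $\sigma=s/c$ and $L=\log(1/c)$. Define
$$\alpha_m=P_m(\delta\ne m),\qquad J_m=E_m[\tau+\sigma\tau_s],\qquad P_e=\sum_m\pi_m\alpha_m .$$
The Bayesian risk and the expected position of the anomaly are
$$R(\Gamma)=P_e+c\sum_m\pi_mJ_m,\qquad G=\sum_m m\,\pi_m .$$
In [1] a switching also takes one time step, which amounts to replacing $s$ by $s+c$.

### C. Statistics

Let $\ell=\log(g/f)$. Throughout, $f$ and $g$ are distinct and mutually absolutely continuous, and $\ell$ has a finite second moment under both. Put
$$D_g=D(g\|f),\qquad D_f=D(f\|g),\qquad v=E_g[(\ell^+)^2]/D_g .$$
Let $S_j(n)$ be the sum of the log-likelihood ratios collected from process $j$ up to time $n$. On the history $\mathcal F_n$, which includes any random seed, $dP_j/dP_0=e^{S_j(n)}$.

Let $W_n$ be a random walk started at $0$ with steps distributed as $\ell$. For $x\ge0$, let $T_x=\min\{n:W_n<-x\}$ and
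$$C_x=\sigma+E_fT_x,\qquad q_x=E_f\,e^{W_{T_x}}=P_g(T_x<\infty),\qquad h_x=E_f\,e^{W_{T_x}/2}.$$
Note that $0<q_x\le h_x<1$. The constant of this paper is
$$\boxed{\,K=\inf_{x\ge0}K_x,\qquad K_x=\frac{C_x\,(1-q_x)}{(1-h_x)^2}\,.}\tag{1}$$

## III. The RBS Policy

### A. The RBS Policy

The Ranked Bounded Switching (RBS) policy has a depth $x\ge0$ and an error level $\varepsilon\in(0,1)$. It proceeds in *visits*.

1. **Selection rule.** Start a visit at the process $j$ that maximizes $S_j-2\log j$. Break ties in favour of the smallest index.
2. **Switching rule.** Keep probing $j$ until $S_j$ is more than $x$ below its value at the start of the visit. Then return to step 1.
3. **Stopping and decision rule.** As soon as some $S_j$ exceeds $b_j=\log(2j^2/\varepsilon)$, stop and declare $j$.

The maximum in step 1 exists because only finitely many processes have been probed. Unless stated otherwise, $\varepsilon=c$ and $x$ minimizes $K_x$. A minimizer exists by Proposition 1 below.

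### B. Explanation

The selection index is the log posterior, up to normalization, for prior weights $j^{-2}$. A visit to a normal process costs at most $C_x$ on average, and a visit to the anomaly overlooks it with probability $q_x$.

Suppose that the statistic of the anomaly $m$ has fallen to $-X$. The policy returns to it after opening about $me^{X/2}$ processes. Averaging this expansion gives the factor $(1-q_x)/(1-h_x)$ in (1). The remaining factor $1/(1-h_x)$ accounts for repeated visits to normal processes.

### C. Example

Let $f$ and $g$ be Bernoulli with parameters $0.2$ and $0.8$, and take $x=0$. Each completed visit lowers $S_j$ by $\log4$. A process $j$ that has had $k$ visits therefore has index $-2\log(2^kj)$. Until the policy stops, its visits follow the order
$$1,\,1,\,2,\,3,\,1,\,2,\,4,\,5,\,3,\,6,\,7,\,1,\,2,\,4,\,8,\dots$$

## IV. Performance Analysis and Comparison

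### A. Performance Analysis

**Theorem 1 (Guarantee of the RBS policy).** For all $x\ge0$, $\varepsilon\in(0,1)$, $\sigma\ge0$ and $m\ge1$, the RBS policy satisfies $\alpha_m\le\varepsilon$ and
$$J_m\le K_x(m-1)+2(K_x-\sigma)+\frac{\log(2m^2/\varepsilon)+v}{D_g}.\tag{2}$$
Consequently, for every prior,
$$R(\mathrm{RBS})\le c\left[\frac{L+\log(2G^2)+v}{D_g}+K(G+1)+1\right].\tag{3}$$

*Proof:* See Appendix B, which counts the visits that precede the last visit to the anomaly. ∎

**Theorem 2 (Lower bound).** There is an absolute constant $C$ with the following property. Let $\pi$ be a prior on $\{1,\dots,M\}$, and put
$$N=\Big(\sum_j\sqrt{\pi_j}\Big)^2,\qquad\Lambda=\log(M/N).$$
If $\Lambda\ge2$, then every policy, even one that knows $M$ and $\pi$, satisfies
$$R(\Gamma)\ge\frac{cKN}{\Lambda}\left[1-C\Big(\frac{\log\Lambda}{\Lambda}+\frac{\Lambda}{\sqrt N}\Big)-\frac{cKM}{\Lambda}\right].\tag{4}$$

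*Proof:* See Appendix C. The idea is to price effort in inverse proportion to the effort already spent. This separates the search into single-process problems, for which we construct a potential from ladder heights. ∎

For integers $2\le a\le M$, let $\pi^{a,M}$ be the prior on $\{1,\dots,M\}$ with $\pi_j\propto\max(j,a)^{-2}$.

**Theorem 3 (The guarantee is sharp).** Fix $f$ and $g$. Let $a\to\infty$ and $M/a\to\infty$, and let $c$ and $s$ vary in any way that keeps $(c+s)M$ bounded. Under the prior $\pi^{a,M}$,
$$\inf_\Gamma R(\Gamma)\sim R(\mathrm{RBS})\sim c\Big(\frac{L}{D_g}+KG\Big).$$

*Proof:* See Appendix D. The proof of Theorem 2 does not charge the observations of the anomaly itself, so their cost can be added. ∎

Either term can dominate in Theorem 3, so both coefficients are sharp. For example, fix $\sigma$ and take $M=a^2$ and $c=1/M$. Then $L=o(G)$. Hence no bound $\inf_\Gamma R\le c(C'L+K'G+C')$ with constants $C'$ and $K'<K$ can hold for all $c$, $M$ and nonincreasing $\pi$.

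**Theorem 4 (Unknown number of processes).** Fix $f$, $g$, $\sigma\ge0$ and $\alpha\in(0,1)$. Let $\mathcal C_\alpha$ be the class of policies with $\alpha_m\le\alpha$ and $J_m<\infty$ for all $m\ge1$. Then
$$\inf_{\Gamma\in\mathcal C_\alpha}\limsup_{m\to\infty}\frac{J_m}{m}
=\inf_{\Gamma\in\mathcal C_\alpha}\limsup_{M\to\infty}\frac{2}{M^2}\sum_{m=1}^MJ_m=(1-\alpha)K .$$

*Proof:* See Appendix E. The prior $\pi^{a,M}$ is a mixture of uniform priors on long initial segments. ∎

The middle expression is the cost under a uniform prior on an unknown number $M$ of processes, divided by $M/2$. The factor $1-\alpha$ is obtained by giving up at the start with probability close to $\alpha$. The theorem shows that no other use of the error allowance gives a better slope.

**Proposition 1 (The constant $K$).** The infimum in (1) is attained. Moreover:

1. If $\sigma=0$, then $x=0$ is optimal. If in addition the pair is symmetric, meaning that $\ell$ under $g$ has the law of $-\ell$ under $f$, then $K=1/(1-\int\sqrt{fg})$.
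2. If $-W_{T_0}$ equals a constant $y$ almost surely under $f$, then
$$K=\min_{k\ge1}\,(\sigma+ky/D_f)\coth(ky/4).$$
3. For fixed $f$ and $g$, $K=\sigma+(2/D_f)\log\sigma+O(1)$ as $\sigma\to\infty$.

*Proof:* See Appendix A. ∎

For instance, a shift $\mu$ in the mean of unit-variance Gaussian observations gives $K=1/(1-e^{-\mu^2/8})$ when $s=0$.

### B. Comparison with the DBS Policy

In its Case I, DBS probes the process with the largest $S_j$. With probability $p=P_g(\ell<0)>0$, the first observation of the anomaly has a negative log-likelihood ratio. DBS then either errs or probes every other process before returning. In its Case II, DBS always probes at least $M-1$ processes. So, for any prior and any way of breaking ties,
$$R(\mathrm{DBS})\ge p\min\{1,(M-2)(c+s)\}.$$

In the setting of Theorem 3 with $L=O(G)$, the optimal risk has order $(c+s)\,a\log(M/a)$. DBS thus loses a factor of order at least $(M/a)/\log(M/a)$, while the ratio for RBS tends to $1$. The order optimality considered in [1] is therefore not uniform over $M$ and $\pi$.

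### C. Comparison with Cyclic Scanning

Suppose that $M$ is known and the prior is uniform. Replace step 1 of RBS by cyclic order. The anomaly is overlooked $q_x/(1-q_x)$ times on average, and each oversight costs $M-1$ further visits. For fixed $x$, $\sigma$ and $\varepsilon$, the average of $J_m$ is therefore at most
$$\frac M2\,C_x\frac{1+q_x}{1-q_x}+O(\log M).$$

In case 2 of Proposition 1, the coefficient of $M/2$ is $(\sigma+ky/D_f)\coth(ky/2)$. By Theorem 4, ignorance of $M$ replaces $\coth(ky/2)$ by $\coth(ky/4)$ as $\alpha\to0$. Apart from the restriction of $k$ to integers, this has the effect of doubling the price of an observation while leaving the price of a switching unchanged.

## V. Numerical Results

For the Bernoulli pair of Sec. III-C, Proposition 1 gives
$$K=\min_{k\ge1}\Big(\sigma+\frac{5k}{3}\Big)\frac{2^k+1}{2^k-1}.$$
The entries below are evaluations of the formulas, not simulations.

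| $s/c$ | Best $k$ | $K$ | $K_x$ at $x=0$ | Best cyclic coefficient, $M$ known |
|---|---|---|---|---|
| 0 | 1 | 5.00 | 5 | 2.78 |
| 2 | 2 | 8.89 | 11 | 6.04 |
| 10 | 4 | 18.89 | 35 | 15.11 |
| 100 | 7 | 113.43 | 305 | 107.50 |

## VI. Conclusion

We found the best coefficient of the expected position in a risk guarantee valid for all priors. The same constant governs search with an unknown number of processes, and one deterministic rule attains it for every ratio of switching cost to observation cost.

We do not claim that RBS is optimal for each individual prior, and Sec. IV-C shows that it need not be. Heterogeneous processes, and uniform priors on lists whose end is revealed on arrival, are natural next cases.

## Appendix

### A. Preliminaries and the Proof of Proposition 1

Under $f$, let $\eta=E_fT_0<\infty$ and $H=-W_{T_0}>0$. Let $Z_k$ be the sum of $k$ independent copies of $H$, with $Z_0=0$. We use four published facts.

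**(F1)** [13] For a walk with i.i.d. steps $\xi$ of positive mean, the expected overshoot over any level $b\ge0$ is at most $E[(\xi^+)^2]/E\xi$.

**(F2)** [14, Ch. XII] Under $f$, let $\mu$ be the law of $\ell$ and $\mu_-$ the law of $-H$. Let $\mu_+$ be the defective law of the first nonnegative $W_n$ with $n\ge1$. Then $\mu=\mu_++\mu_--\mu_+*\mu_-$, and $\mu_+$ has mass $1-1/\eta$.

**(F3)** [14, Chs. XII and XVIII] For $\theta>0$,
$$\log\eta=\sum_{n\ge1}\frac{P_f(W_n\ge0)}n,\qquad
-\log(1-Ee^{-\theta H})=\sum_{n\ge1}\frac{E_f[e^{\theta W_n};W_n<0]}n .$$

**(F4)** [15, Lemma 1] If $j\ne m$ and $\tau$ has finite mean under $H_m$ and $H_j$, then $D_gE_m\tau^{(m)}+D_fE_m\tau^{(j)}$ is at least the binary divergence between $P_m(\delta=m)$ and $P_j(\delta=m)$. In particular,
$$D_gE_m\tau^{(m)}+D_fE_m\tau^{(j)}\ge(1-\alpha_m)\log(1/\alpha_j)-\log2 .$$

The time $T_x$ is a descending ladder epoch, and ladder step $k+1$ is taken by time $T_x$ exactly when $Z_k\le x$. Put $I_\theta(x)=\sum_{k\ge0}E[e^{-\theta Z_k};Z_k\le x]$. Summing over ladder steps gives
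$$E_fT_x=\eta I_0(x),\qquad1-q_x=(1-q_0)I_1(x),\qquad1-h_x=(1-h_0)I_{1/2}(x).\tag{5}$$
By Cauchy–Schwarz, $I_{1/2}^2\le I_0I_1$. Together with $q_x\le h_x$, this gives
$$K_x\ge\frac{C_x}{1-h_x}\ge\frac{C_x}{1-q_x}\ge1+\sigma,\qquad
K\ge\frac{\eta(1-q_0)}{(1-h_0)^2}\ge\frac\eta{1-h_0}.\tag{6}$$

For $w>0$, define
$$\rho(w)=\eta-2\sqrt{Kw}\,(1-h_0)+w(1-q_0),\qquad
F(w,x)=\sigma+\sum_{k\ge0}E[\rho(we^{-Z_k});Z_k\le x].$$
By (5) and the AM–GM inequality,
$$F(w,x)=C_x-2\sqrt{Kw}\,(1-h_x)+w(1-q_x)\ge2\sqrt w\,(1-h_x)\big(\sqrt{K_x}-\sqrt K\big)\ge0 .\tag{7}$$
The first inequality is an equality at $w=C_x/(1-q_x)$.

*Attainment.* By (5) and (6), $K_x$ is right-continuous, has left limits, and tends to infinity. Suppose the infimum is not attained. Then it is the left limit at some $x>0$, and (7) gives a $w$ with $F(w,x-)=0<F(w,x)$. Hence $\rho(we^{-x})>0$. By continuity of $\rho$, we have $F(w,x')\le F(w,x-)=0$ for $x'$ slightly below $x$. Then (7) forces $K_{x'}=K$, a contradiction.

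*Part 1.* For $\sigma=0$, (6) shows that $x=0$ is optimal. By (F3) and a change of measure,
$$\log K=\sum_{n\ge1}\frac1n\Big(P_f(W_n\ge0)-P_g(W_n<0)+2E_f[e^{W_n/2};W_n<0]\Big).$$
Symmetry gives $P_g(W_n<0)=P_f(W_n>0)$ and
$$E_f[e^{W_n/2};W_n>0]=E_g[e^{-W_n/2};W_n>0]=E_f[e^{W_n/2};W_n<0].$$
So the $n$th bracket equals $E_fe^{W_n/2}=(\int\sqrt{fg})^n$. Summing proves the formula.

*Part 2.* Here $W_{T_x}=-ky$ with $k=\lfloor x/y\rfloor+1$. Thus $E_fT_x=ky/D_f$ and $q_x=h_x^2=e^{-ky}$. Substitute in (1).

*Part 3.* Take $x=2\log\sigma$. Then $h_x\le1/\sigma$, and (F1) with Wald's identity gives $E_fT_x=x/D_f+O(1)$. This proves the upper bound. For any $x$, put $y=-E_fW_{T_x}$. By (6) and Jensen's inequality,
$$K_x\ge C_x(1+h_x)\ge\sigma+y/D_f+\sigma e^{-y/2}.$$
Minimizing over $y$ proves the lower bound. ∎

### B. The Proof of Theorem 1

Fix $m$. For $j\ne m$, the process $e^{S_j(n)}$ is a nonnegative $P_m$-martingale starting at $1$. The maximal inequality gives $\alpha_m\le\sum_je^{-b_j}\le\varepsilon$.

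Generate the observations of each process in advance, and run the policy without step 3. The actual run is an initial segment of this one. The visits to a normal process $j$ have i.i.d. pairs (length, drop), distributed as $(T_x,-W_{T_x})$ under $f$. Let $X^j_k$ be the total drop after $k$ visits. Then $E_me^{-X_k^j/2}=h_x^k$.

Each visit to $m$ ends with probability $q_x$. So the sequence of observations of $m$ splits into a geometric number of finite visits, with mean $q_x/(1-q_x)$, followed by an infinite visit. Let $X\ge0$ be the total drop in the finite visits. It depends only on the observations of $m$. A change of measure gives $E_g[e^{-W_{T_x}/2};T_x<\infty]=h_x$, and therefore
$$E_me^{X/2}=\sum_{k\ge0}h_x^k(1-q_x)=\frac{1-q_x}{1-h_x}.$$

Between visits we always have $S_m\ge-X$. Hence visit $k+1$ to $j\ne m$ can occur only if $-X_k^j-2\log j\ge-X-2\log m$, that is, only if
$$j\le m\,e^{(X-X_k^j)/2}.$$
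The length of that visit is independent of this event, and the law of $(X,X_k^j)$ does not depend on $j$. At most $y$ positive integers satisfy $j\le y$. For $k=0$ these include the excluded index $j=m$. Charging $\sigma$ to every visit, the expected cost of visits to normal processes is therefore at most
$$C_x\Big(m\,\frac{1-q_x}{1-h_x}\sum_{k\ge0}h_x^k-1\Big)=K_xm-C_x .$$

In particular, the infinite visit is reached almost surely. During it $S_m\to\infty$, so the actual policy stops.

The number of switchings is less than the number of visits. So the visits to $m$ add an expected switching cost of at most $\sigma q_x/(1-q_x)$, which is at most $K_x-\sigma$ by (6). By (F1) and Wald's identity, $E_m\tau^{(m)}\le(b_m+v)/D_g$. Adding the three contributions and using $C_x\ge\sigma$ gives (2). Averaging over $m$ and using $\sum_m\pi_m\log m\le\log G$ gives (3). ∎

### C. The Proof of Theorem 2

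*1) A potential for one process*

**Lemma 1.** There is a nondecreasing function $u:[0,\infty)\to[0,\infty)$ such that, with $d(w)=u(w)-2\sqrt{Kw}+w$:

- (a) $d(w)=0$ for all sufficiently small $w$;
- (b) $u(w)\le2\sqrt{Kw}$ and $u(w)\le2K\log(e+4w/K)$;
- (c) $u(w)\le1+E_f\,u(we^\ell)$;
- (d) $\lambda d(w)\le\sigma+d(\lambda^2w)$ for all $\lambda\ge1$.

*Proof:* The function $\rho$ is a convex quadratic in $\sqrt w$ with $\rho(0)=\eta$. By (6) it has positive zeros $w_*\le w^*$. Their geometric mean is $w_0=\eta/(1-q_0)$, so $\rho\le0$ on $[w_*,w_0]$. Define
$$\gamma(w)=\eta-\rho(\min(w,w_*)),\qquad u(w)=\sum_{k\ge0}E\,\gamma(we^{-Z_k}).$$
Both functions are nondecreasing, and
$$0\le\gamma(w)\le\min\{\eta,\;2\sqrt{Kw}\,(1-h_0)\}.\tag{8}$$

(a) Summing geometric series gives $\sum_kE[\eta-\rho(we^{-Z_k})]=2\sqrt{Kw}-w$. Hence
$$d(w)=\sum_{k\ge0}E[\rho(we^{-Z_k});\,we^{-Z_k}\ge w_*].\tag{9}$$
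So $d=0$ on $[0,w_*]$.

(b) The first bound follows by summing (8). For the second, let $0<\theta\le1$. By (6) and (8),
$$\gamma(w)\le K(1-h_0)\min\{1,\sqrt{4w/K}\}\le K(1-h_0)(4w/K)^{\theta/2}.$$
Concavity gives $1-Ee^{-\theta H/2}\ge\theta(1-h_0)$. Therefore $u(w)\le(K/\theta)(4w/K)^{\theta/2}$. Take $\theta=1/\log(e+4w/K)$ and use $\sqrt e<2$.

(c) For a measure $\mu'$, write $(\mu'u)(w)=\int u(we^y)\,\mu'(dy)$. All integrals below are finite by (b). By construction, $u-\mu_-u=\gamma$, so (F2) gives $u-\mu u=\gamma-\mu_+\gamma$. The measure $\mu_+$ lives on $[0,\infty)$ and $\gamma$ is nondecreasing, so $\mu_+\gamma\ge(1-1/\eta)\gamma$. Hence $u-\mu u\le\gamma/\eta\le1$.

(d) For $w\ge w_*$, (9) and (7) give $\sigma+d(w)=F(w,\log(w/w_*))\ge0$. Thus $\sigma+d\ge0$ everywhere. Also, $d\le0$ on $[0,w_0]$ by (9). Fix $\lambda\ge1$ and put
$$\Delta(w)=\sigma+d(\lambda^2w)-\lambda d(w).$$
Then $\Delta\ge0$ on $[0,w_0]$.

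For $w>w_0$, (9) gives $d(w)=\rho(w)+E\,d(we^{-H})$, and likewise at $\lambda^2w$. Consequently,
$$\Delta(w)-E\Delta(we^{-H})=\rho(\lambda^2w)-\lambda\rho(w)=(\lambda-1)\big(\lambda w(1-q_0)-\eta\big)\ge0 .$$
So $\Delta(we^{-Z_k})$, stopped when $we^{-Z_k}$ first enters $[0,w_0]$, is a bounded supermartingale. Its terminal value is nonnegative, so $\Delta(w)\ge0$. ∎

For $\beta>0$, $z\ge0$ and $t>0$, define
$$V(z,t)=\frac\beta t\,u\Big(\frac{zt^2}\beta\Big),\qquad
\bar V(z,t)=\sup_{0<t'\le t}\big[V(z,t')-z(t-t')\big].$$
We will use $V$ for the process being probed and $\bar V$ for the others.

**Lemma 2.** For all $z\ge0$, $t>0$ and $\kappa\ge0$,
$$V(z,t)\le\bar V(z,t)\le V(z,t)+\beta\sigma/t,\tag{10}$$
$$V(z,t)\le\beta/t+E_fV(ze^\ell,t),\tag{11}$$
$$\bar V(z,t)\le\bar V(z,t+\kappa)+\kappa z,\qquad V(z,t)\le(1+\kappa/t)\,V(z,t+\kappa),\tag{12}$$
$$2\sqrt{K\beta z}-zt\le\bar V(z,t)\le2\sqrt{K\beta z},\tag{13}$$
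$$\bar V(z,t)\le\frac{3K\beta}t\log\Big(e+\frac{4zt^2}{K\beta}\Big).\tag{14}$$

*Proof:* We have the identity
$$V(z,t)+zt=2\sqrt{K\beta z}+(\beta/t)\,d(zt^2/\beta).$$
The lower bound in (10) follows by taking $t'=t$. The upper bound is Lemma 1(d) with $\lambda=t/t'$ and $w=zt'^2/\beta$. Inequality (11) is Lemma 1(c). The functions $\bar V+zt$ and $tV$ are nondecreasing in $t$, which gives (12).

For the lower bound in (13), take $t'$ small and use Lemma 1(a). The upper bound follows from Lemma 1(b). Finally, (14) follows from (10), Lemma 1(b) and $\sigma\le K$. ∎

*2) Adding the potentials*

Define the search cost, which leaves out the observations of the anomaly:
$$A=\sum_m\pi_mA_m,\qquad A_m=E_m[\tau-\tau^{(m)}+\sigma\tau_s].$$
Put $\omega=\Lambda/\sqrt N$. We may assume $\omega\le1$, since otherwise the right side of (4) is negative for $C\ge1$. Choose
$$\beta=KN/\Lambda^2=K/\omega^2,\qquad\bar t=KM\Lambda=\beta\Lambda^3e^\Lambda .$$

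Run the policy under $P_0$. Set $\phi(0)=\phi(1)$, or any index if $\tau=0$. Define a clock by
$$t_0=\beta,\qquad t_{n+1}=t_n+\kappa_n,\qquad\kappa_n=1+\sigma\mathbf 1\{\phi(n+1)\ne\phi(n)\}.$$
Let $\nu$ be the first $n$ at which $n=\tau$ or $t_n\ge\bar t$. This stopping time is bounded. Since $\kappa_n\le K\le\beta$, we have $t_\nu\le2\bar t$. Put $p_j(n)=\pi_je^{S_j(n)}$ and
$$Y=\sum_{n<\nu}\frac{\kappa_n}{t_n},\qquad Q=E_0\Big[\sum_j\sqrt{p_j(\nu)};\ t_\nu<\bar t\Big].$$
On the event $\{t_\nu<\bar t\}$ we have $\nu=\tau$. Using $y\le(1+y)\log(1+y)$ and $\kappa_n/t_n\le\omega^2$,
$$Y\le(1+\omega^2)\log(2\bar t/\beta)=\Lambda\big[1+O(\Lambda^{-1}\log\Lambda+\omega)\big].\tag{15}$$
All implied constants in this subsection are absolute.

**Lemma 3.** Every policy satisfies
$$\frac{A}{KN/\Lambda}\ge2-\frac{E_0Y}\Lambda-\frac{2Q}{\sqrt N}-O(\Lambda^{-1}+\omega).\tag{16}$$

*Proof:* The sum $\sum_jp_j(n)$ is a nonnegative $P_0$-martingale starting at $1$. Its maximum $p^*$ over $n\le\nu$ satisfies $P_0(p^*>y)\le1/y$, so $E_0\sqrt{p^*}\le2$. Define
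$$\Phi_n=V(p_{\phi(n)}(n),t_n)+\sum_{j\ne\phi(n)}\bar V(p_j(n),t_n).$$
Terms with $j>M$ vanish.

Fix $n<\nu$ and let $i=\phi(n+1)$. Apply (10) if a switching occurs, and then apply (11) to process $i$. This gives
$$\Phi_n\le\frac{\beta\kappa_n}{t_n}+E_0[V(p_i(n+1),t_n)\mid\mathcal F_n]+\sum_{j\ne i}\bar V(p_j(n),t_n).$$
Now advance the clock using (12), and use $V\le2\sqrt{K\beta z}$:
$$\Phi_n\le\frac{\beta\kappa_n}{t_n}+\kappa_n\sum_{j\ne i}p_j(n)+E_0\Big[\Phi_{n+1}+\frac{\kappa_n}{t_n}\,2\sqrt{K\beta p^*}\ \Big|\ \mathcal F_n\Big].$$
By a change of measure,
$$E_0\sum_{n<\nu}\kappa_n\sum_{j\ne\phi(n+1)}p_j(n)=\sum_m\pi_mE_m\sum_{n<\nu}\kappa_n\mathbf 1\{\phi(n+1)\ne m\}\le A .$$
Summing over $n<\nu$, and using (15) and $\sqrt{K\beta}=\beta\omega$, we obtain
$$E_0\Phi_0\le\beta E_0Y+A+O(\beta\omega\Lambda)+E_0\Phi_\nu .\tag{17}$$

We bound the two potentials in (17). By (10) and (13),
$$\Phi_0\ge2\sqrt{K\beta N}-\beta-\sigma\ge2\beta\Lambda-2\beta .$$
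The event $\{t_\nu<\bar t\}$ contributes at most $2\sqrt{K\beta}\,Q$ to $E_0\Phi_\nu$, by (13). On its complement, $\bar t\le t_\nu\le2\bar t$. Apply (14) and Jensen's inequality, with $E_0\sum_jp_j(\nu)=1$. The complement then contributes at most
$$\frac{3K\beta M}{\bar t}\log\Big(e+\frac{16\bar t^{\,2}}{K\beta M}\Big)=\frac{3\beta}\Lambda\log(e+16\Lambda^4e^\Lambda)=O(\beta).$$
Insert these bounds in (17) and divide by $\beta\Lambda=KN/\Lambda$. ∎

*3) Paying for early stopping*

For $j\ne\delta$, use $2\sqrt{K\beta p_j}\le p_j/c+cK\beta$. For $j=\delta$, use $p_j\le p^*$. A change of measure gives
$$E_0\Big[\sum_{j\ne\delta}p_j(\nu);\ t_\nu<\bar t\Big]\le P_e .$$
Hence $2\sqrt{K\beta}\,Q\le P_e/c+cK\beta M+4\beta\omega$. Together with (15) and (16), this yields
$$A+\frac{P_e}c\ge\frac{KN}\Lambda\left[1-C\Big(\frac{\log\Lambda}\Lambda+\omega\Big)-\frac{cKM}\Lambda\right].\tag{18}$$
Since $R(\Gamma)\ge cA+P_e$, Theorem 2 follows. ∎

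### D. The Proof of Theorem 3

The normalizing sum $\sum_{j\le M}\max(j,a)^{-2}$ is at most $2/a$ and is asymptotic to $2/a$. Hence $\pi_j\ge1/(2a)$ for $j\le a$. Summing harmonic series gives
$$G\sim\frac a2\log\frac Ma,\qquad N\sim\frac a2\log^2\frac Ma,\qquad\Lambda\sim\log\frac Ma,\qquad\frac N\Lambda\sim G,\qquad\omega\to0 .\tag{19}$$

Put $r_0=L/D_g+KG$. By (3), $R(\mathrm{RBS})\le(1+o(1))\,cr_0$. For the converse, it suffices to consider policies with $r=R(\Gamma)/c\le2r_0$.

Taking $x=0$ in (1) shows that $K=O(1+\sigma)$, so $cKM$ is bounded. Then (18) and (19) give
$$A+P_e/c\ge(1-o(1))KG .\tag{20}$$

It remains to bound $B=\sum_m\pi_mE_m\tau^{(m)}$. For each $m$, choose $j\in\{1,\dots,a\}\setminus\{m\}$ with $E_m\tau^{(j)}\le A_m/(a-1)$. This $j$ satisfies $\alpha_j\le2aP_e$. Apply (F4) and average over $m$:
$$D_gB+\frac{D_fA}{a-1}\ge(1-P_e)\log\frac1{2aP_e}-\log2\ge L-\log r-\log(4a)-1 .$$
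The last step uses $P_e\le cr$ and $P_e\log(1/P_e)\le1$.

We have $A\le r\le2r_0$ and $r_0\ge G$. So $A/(a-1)$, $\log(2r_0)$ and $\log(4a)$ are all $o(r_0)$, and $B\ge L/D_g-o(r_0)$. Adding (20) gives
$$r=A+B+P_e/c\ge(1-o(1))\,r_0 .$$
∎

### E. The Proof of Theorem 4

For a policy in $\mathcal C_\alpha$, the second limit superior in the theorem is at most the first. It therefore suffices to bound the first infimum from above and the second from below.

*Upper bound.* Let $0<\varepsilon<\alpha$. With probability $\alpha-\varepsilon$, declare process $1$ without probing. Otherwise run RBS at error level $\varepsilon$. By Theorem 1, this policy lies in $\mathcal C_\alpha$ and satisfies $\limsup_mJ_m/m\le(1-\alpha+\varepsilon)K$. Let $\varepsilon\to0$.

*Lower bound.* Fix $\Gamma\in\mathcal C_\alpha$, and put
$$\alpha_*=P_0(\tau<\infty),\qquad e_j=P_0(\tau<\infty,\ \tau^{(j)}>0).$$
A finite run probes finitely many processes, so $e_j\to0$. The event $\{\tau<\infty,\ \tau^{(j)}=0,\ \delta\ne j\}$ has the same probability under $P_j$ and $P_0$. This probability is at most $\alpha$, and it tends to $\alpha_*$ as $j\to\infty$. Hence $\alpha_*\le\alpha$.

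Apply Lemma 3 to $\pi^{a,M}$ with $M=a^2$ and $a\to\infty$. By (19), $\beta\to\infty$. On $\{\tau<\infty\}$ we have $Y\le(\tau+\sigma\tau_s)/\beta\to0$. So (15) and bounded convergence give
$$E_0Y/\Lambda\le1-\alpha_*+o(1).$$

Next, $S_j(\tau)=0$ if $j$ is never probed, and $E_0[e^{S_j(\tau)};\tau<\infty]\le1$. By Cauchy–Schwarz,
$$E_0[e^{S_j(\tau)/2};\tau<\infty]\le\alpha_*+\sqrt{e_j}.$$
The weights $\sqrt{\pi_j/N}$ sum to $1$ and their maximum tends to $0$. Thus $Q/\sqrt N\le\alpha_*+o(1)$. Now (16) and (19) give
$$\sum_m\pi_mJ_m\ge A\ge(1-\alpha_*-o(1))KG .\tag{21}$$

The prior $\pi^{a,M}$ is a mixture of the uniform distributions on $\{1,\dots,k\}$ for $a\le k\le M$. The weights are $\zeta_k=k(\pi_k-\pi_{k+1})$, with $\pi_{M+1}=0$. Let $K'$ be any number greater than $\limsup_k(2/k^2)\sum_{m\le k}J_m$. For large $a$,
$$\sum_m\pi_mJ_m=\sum_{k=a}^M\frac{\zeta_k}k\sum_{m\le k}J_m\le K'\sum_{k=a}^M\zeta_k\frac k2\le K'G .$$
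Comparing with (21) gives $K'\ge(1-\alpha_*)K\ge(1-\alpha)K$. ∎
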